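\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill\rule{0.6em}{0.6em}\par\medskip}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Source Compression with a Quantum Helper:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the rate region, due to Hsieh and Watanabe, for compressing a finite-alphabet memoryless source when a helper measures finite-dimensional quantum side information and sends classical bits to the decoder. The direct part uses neither measurement compression nor any covering or matrix concentration bound. The helper's measurement is built one outcome at a time, and its analysis rests on the nonnegativity of a variance. We also correct the bound on the size of the auxiliary measurement. For a helper of dimension $d_B$, the originally stated $d_B^2$ outcomes suffice if time sharing is allowed, and $d_B^2+1$ suffice without it. A qubit example shows that the extra outcome can be necessary.
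\end{abstract}

\section{Introduction}

A memoryless source $X$ can be stored with vanishing error at any rate above its entropy $H(X)$ \cite{Shannon}. If the decoder observes a correlated source $Y$, the threshold drops to $H(X|Y)$ \cite{SW}. Between these two situations lies the helper problem, in which $Y$ is seen by a third party who may describe it to the decoder only at a limited rate. Wyner \cite{Wyner} and Ahlswede and K\"orner \cite{AK} proved that a source rate $R_1$ and a helper rate $R_2$ are sufficient exactly when
\begin{equation}
R_1\ge H(X|U),\qquad R_2\ge I(U;Y)
\end{equation}
for some channel from $Y$ to an auxiliary variable $U$.

The side information may instead be a quantum system $B$. A decoder who holds $B$ needs rate $H(X|B)$ \cite{DW}. Hsieh and Watanabe \cite{HW,HW2} treated the case in which $B$ stays with the helper, whose message is classical. They found a region of the classical form, with the channel to $U$ replaced by a measurement of $B$.

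The hard step in their proof is to reach the helper's rate, and for this they invoke Winter's measurement compression theorem \cite{Winter}. The original proof of that theorem \cite{Winter,WHBH} samples measurement operators at random and controls their sum with the operator Chernoff bound. Later proofs use randomness extractors \cite{BRW}, convex splitting \cite{AJW,CG}, or one-shot covering lemmas \cite{CPS}. The likelihood measurements of \cite{BP} normalise the sample by the inverse square root of its sum, and are analysed through a covering lemma and a comparison of purifications. Each route needs an approximation theorem for quantum states, together with an argument that turns the approximation into a protocol.

In this work, we show that the helper problem needs neither step. Once the source encoder is fixed, the probability of correct decoding is a linear function of the helper's measurement, and a lower bound on this one number is all that is required. We obtain it by adding one outcome at a time, in a way that keeps the measurement valid throughout. The induction (Lemma~\ref{lem:key}) takes a few lines. The rest of the direct part is the law of large numbers and the classical Slepian--Wolf theorem. No common randomness has to be introduced or removed.

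The move that adds an outcome is not new. Barnett and Croke \cite{BC} used it to derive the optimality conditions for state discrimination, and Tyson \cite{Tyson} iterated it to compute optimal measurements. Our contribution is to choose the move at random from a target measurement, and so bound the number of outcomes needed. This choice is modelled on classical rejection sampling \cite{HJMR}, and the decreasing step size on the Frank--Wolfe approach to approximate Carath\'eodory theorems \cite{CP}. The two spectral cut-offs that precede the lemma are standard in measurement compression \cite{WM,Winter}. Our converse is the single-letterisation of \cite{Wyner,AK,HW}. It is carried out on a purifying system, as in \cite{DHWW}, which removes the Markov chain step of \cite{HW}.

One clause of the original theorem needs a correction. In \cite{HW,HW2} the measurement is restricted to $d_B^2$ outcomes, where $d_B=\dim B$. We prove this bound when time sharing is allowed, and the bound $d_B^2+1$ when it is not. Proposition~\ref{prop:five} shows that, without time sharing, the bound $d_B^2$ is false.

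\emph{Notations.} All alphabets and dimensions are finite, and logarithms are binary unless written $\ln$. We write $H(\cdot)$ for Shannon and von Neumann entropy, $X_{<t}$ for $(X_1,\dots,X_{t-1})$, and $P^\perp$ for $I-P$. A sub-POVM is a finite family of positive semidefinite operators whose sum is at most $I$. It is a POVM if the sum equals $I$.

Section~\ref{sec:main} contains the coding problem, the theorem and all proofs. Section~\ref{sec:end} discusses the scope of the method.

\section{Classical Source Compression with a Quantum Helper}\label{sec:main}

Alice and Bob share $n$ copies of
\begin{equation}
\rho_{XB}=\sum_{x\in\cX}p_X(x)\proj{x}\otimes\rho_x ,
\end{equation}
and Charlie wants to learn Alice's string $X^n$. An $(n,\epsilon)$ code has three parts:
\begin{itemize}
\item a map $\varphi:\cX^n\to\cM$, giving Alice's message $M$;
\item a POVM on $B^n$, whose outcome $L\in\cL$ is Bob's message;
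\item a map $\cM\times\cL\to\cX^n$, with which Charlie recovers $X^n$ from $(M,L)$ with probability at least $1-\epsilon$.
\end{itemize}
The pair $(R_1,R_2)$ is \emph{achievable} if, for all $\epsilon,\delta>0$ and all large $n$, some $(n,\epsilon)$ code has $|\cM|\le2^{n(R_1+\delta)}$ and $|\cL|\le2^{n(R_2+\delta)}$.

We restrict $B$ to the support of $\rho_B=\sum_xp_X(x)\rho_x$, so that $\rho_B$ is invertible, and we omit zero elements from POVMs. Neither convention changes any probability or entropy below. A POVM $\{\Lambda_u\}_{u\in\cU}$ on $B$ defines
\begin{align}
P_{XU}(x,u)&=p_X(x)\Tr\rho_x\Lambda_u,\\
\tau_u&=\sqrt{\rho_B}\,\Lambda_u\sqrt{\rho_B}\,/\,p_U(u),\\
\sigma_{UB}&=\sum_up_U(u)\proj{u}\otimes\tau_u^* ,
\end{align}
where $p_U(u)=\Tr\rho_B\Lambda_u$ and $*$ is entrywise complex conjugation. Since $\sum_up_U(u)\tau_u=\rho_B$,
\begin{equation}\label{eq:holevo}
I(U;B)_\sigma=H(\rho_B)-\sum_up_U(u)H(\tau_u).
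\end{equation}

\begin{theorem}[cf.~\cite{HW}]\label{thm:main}
A pair $(R_1,R_2)$ is achievable if and only if
\begin{equation}\label{eq:region}
R_1\ge H(X|U),\qquad R_2\ge I(U;B)_\sigma
\end{equation}
for some POVM $\{\Lambda_u\}_{u\in\cU}$ on $B$. The POVM may be taken to have $|\cU|\le d_B^2+1$. The same region is the convex hull of the pairs that satisfy \eqref{eq:region} with $|\cU|\le d_B^2$.
\end{theorem}

\begin{proof}[Converse]
Let $\psi_{XEB}$ purify $\rho_{XB}$, and put $F=XE$. Up to an isometry on $F$, the state $\psi$ is the purification $\sum_i|i\rangle\otimes\sqrt{\rho_B}|i\rangle$ of $\rho_B$. Measuring $B$ therefore leaves $UF$ in the state $\sigma_{UB}$, up to that isometry. Hence $I(U;F)=I(U;B)_\sigma$ for every POVM.

Run an $(n,\epsilon)$ code on $\psi^{\otimes n}$, and set $U_t=(L,X_{<t})$. Fano's inequality and the chain rule give
\begin{align}
\log|\cM|+1+n\epsilon\log|\cX|&\ge H(X^n|L)\nonumber\\
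&=\sum_tH(X_t|U_t).\label{eq:c1}
\end{align}
For Bob's message,
\begin{align}
\log|\cL|\ge I(L;F^n)&=\sum_tI(L,F_{<t};F_t)\nonumber\\
&\ge\sum_tI(U_t;F_t).\label{eq:c2}
\end{align}
The first inequality holds because $L$ is classical. The equality is the chain rule, with $F_1,\dots,F_n$ in a product state. The last step discards $E_{<t}$, which cannot increase mutual information \cite{LR}.

Now measure a single system $B$ as follows. Choose $J\in\{1,\dots,n\}$ uniformly, place $B$ in position $J$, and prepare fresh copies of $\rho_{XB}$ in the other positions. Apply Bob's POVM and output $U=(J,L,X_{<J})$. For this measurement, the right-hand sides of \eqref{eq:c1} and \eqref{eq:c2} equal $nH(X|U)$ and $nI(U;F)$. Letting $n\to\infty$ and $\epsilon,\delta\to0$, we see that every achievable pair lies in the closure of the region \eqref{eq:region}. The next argument shows that this region is closed.
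\end{proof}

\begin{proof}[Cardinality Bounds]
We reweight the outcomes, as in \cite{Davies}. Given $\{\Lambda_u\}$, consider the polytope of vectors $w\ge0$ with $\sum_uw_u\Lambda_u=I$. It contains the all-ones vector and is defined by $d_B^2$ real equations. Passing to the POVM $\{w_u\Lambda_u\}$ changes neither $\tau_u$ nor the law of $X$ given $U=u$. Thus $H(X|U)$ and $I(U;B)_\sigma$ are affine in $w$.

A vertex of a polytope cut out of the nonnegative orthant by $k$ equations has at most $k$ nonzero coordinates. The original pair of entropies is therefore a convex combination of pairs with $|\cU|\le d_B^2$. Conversely, the region \eqref{eq:region} is convex, since one can pick a POVM at random and include the choice in $U$. This proves the statement about the convex hull.

If we add one equation that fixes $I(U;B)_\sigma$ and take a vertex that minimises $H(X|U)$, we get $|\cU|\le d_B^2+1$. POVMs of this size form a compact set on which both entropic quantities are continuous, so the region is closed.
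\end{proof}

\begin{proof}[Direct Coding Theorem]
If $K$ is a random Hermitian matrix with mean $\bar K$, and $T\ge0$ is fixed, then
\begin{equation}\label{eq:var}
\E[KTK]-\bar KT\bar K=\E[(K-\bar K)T(K-\bar K)]\ge0.
\end{equation}
We use this twice, first to reduce the number of outcomes of a measurement.

\begin{lemma}\label{lem:key}
Let $p$ be a strictly positive distribution on a finite set, let $c>0$, and let $\{\Gamma_u\}$ be a sub-POVM with $\Gamma_u\le c\,p(u)I$ for all $u$. For any operators $W_u\ge0$ and any integer $N\ge0$, there are labels $u_1,\dots,u_N$ and a sub-POVM $\{\Theta_\ell\}_{\ell=1}^N$ such that
\begin{equation}\label{eq:key}
\sum_{\ell=1}^N\Tr\Theta_\ell W_{u_\ell}\ge\frac{N}{N+c}\sum_u\Tr\Gamma_uW_u .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Call the left-hand side the \emph{score}, and let $v=\sum_u\Tr\Gamma_uW_u$. Put $A_u=\Gamma_u/p(u)+I-\sum_{u'}\Gamma_{u'}$. For $u$ drawn from $p$,
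\[
0\le A_u\le(c+1)I,\quad \E A_u=I,\quad \E\Tr A_uW_u\ge v .
\]
The case $N=0$ is trivial. Given a solution for $N$, let $s=1/(N+c+1)$ and $K_u=I-sA_u$, so that $0\le K_u\le I$. Then
\begin{equation}\label{eq:step}
K_u\Theta_1K_u,\ \dots,\ K_u\Theta_NK_u,\ \ I-K_u^2
\end{equation}
is a sub-POVM. Keep the old labels, and give the last element the label $u$. By \eqref{eq:var} and $A_u^2\le(c+1)A_u$, respectively,
\begin{align*}
\E[K_u\Theta_\ell K_u]&\ge(1-s)^2\Theta_\ell=s^2(N+c)^2\,\Theta_\ell,\\
I-K_u^2&=2sA_u-s^2A_u^2\ge s^2(2N+c+1)A_u .
\end{align*}
The expected score of \eqref{eq:step} is thus at least
\[
s^2\big[N(N+c)+2N+c+1\big]v=\frac{N+1}{N+1+c}\,v ,
\]
and some $u$ does at least as well as the average.
\end{proof}

In operational terms, Bob precedes his old measurement by a weak test for a random $u$. By \eqref{eq:var}, the disturbance from this test costs, on average, no more than the scalar factor $(1-s)^2$.

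\medskip
\noindent\textbf{Coding Strategy:}

Fix a POVM $\{\Lambda_u\}$, and fix $\delta>0$ and $0<\eta<1$. Let $\rho=\rho_B^{\otimes n}$. For $\bu\in\cU^n$, let $p(\bu)$, $\Lambda_\bu$ and $\tau_\bu$ be the $n$-fold products of $p_U(u)$, $\Lambda_u$ and $\tau_u$. Put $h=H(\rho_B)$ and $h'=\sum_up_U(u)H(\tau_u)$, so that $I(U;B)_\sigma=h-h'$.

\emph{Bob's coding.} Let $P$ be the spectral projector of $\rho$ for eigenvalues at least $2^{-n(h+\delta)}$. Let $Q_\bu$ be that of $\tau_\bu$ for eigenvalues at most $2^{-n(h'-\delta)}$. Then
\[
\alpha_n:=\Tr\rho P^\perp\to0,\quad
\beta_n:=\sum_\bu p(\bu)\Tr\tau_\bu Q_\bu^\perp\to0 .
\]
This is the weak law of large numbers: if an eigenvalue $\lambda$ of $\rho_B$ (or of $\tau_U$, with $U\sim p_U$) is drawn with probability $\lambda$, then $-\log\lambda$ has mean $h$ (or $h'$). Define
\[
\Lambda'_\bu=p(\bu)\,\rho^{-1/2}\tau_\bu Q_\bu\,\rho^{-1/2},\qquad
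\Gamma_\bu=P\Lambda'_\bu P .
\]
Since $0\le\Lambda'_\bu\le\Lambda_\bu$, the family $\{\Gamma_\bu\}$ is a sub-POVM. With $c=2^{n(h-h'+2\delta)}$,
\[
\Gamma_\bu\le p(\bu)\,2^{-n(h'-\delta)}P\rho^{-1}P\le c\,p(\bu)I .
\]

Let $W_\bu$ be any operators with $0\le W_\bu\le\rho$. The first cut-off lowers the score by
\[
\sum_\bu\Tr(\Lambda_\bu-\Lambda'_\bu)W_\bu
\le\sum_\bu\Tr(\Lambda_\bu-\Lambda'_\bu)\rho=\beta_n .
\]
For the second, apply \eqref{eq:var} with $K=P/(1-\eta)$ with probability $1-\eta$, and $K=P^\perp/\eta$ otherwise. Here $\bar K=I$, so
\[
\Lambda'_\bu\le\frac{\Gamma_\bu}{1-\eta}+\frac{P^\perp\Lambda'_\bu P^\perp}{\eta}.
\]
Moreover, $\sum_\bu\Tr P^\perp\Lambda'_\bu P^\perp W_\bu\le\Tr P^\perp\rho=\alpha_n$. Lemma~\ref{lem:key} with $N=\lfloor2^{n(h-h'+3\delta)}\rfloor$ now provides $\{\Theta_\ell\}_{\ell=1}^N$ and labels $\bu_\ell$ such that
\begin{multline}\label{eq:bob}
\sum_\ell\Tr\Theta_\ell W_{\bu_\ell}\\
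\ge\frac{(1-\eta)N}{N+c}\Big(\sum_\bu\Tr\Lambda_\bu W_\bu-\beta_n-\frac{\alpha_n}{\eta}\Big).
\end{multline}
Adding $I-\sum_\ell\Theta_\ell$ to $\Theta_1$ makes this family a POVM and preserves \eqref{eq:bob}. Bob measures it and sends $\ell$, at rate at most $I(U;B)_\sigma+3\delta$.

\emph{Alice's coding.} It remains to choose $W_\bu$. By the Slepian--Wolf theorem \cite{SW}, there are maps $\varphi:\cX^n\to\cM$ and $\cD:\cM\times\cU^n\to\cX^n$ with $|\cM|\le2^{n(H(X|U)+\delta)}$ such that
\[
\Pr\{\cD(\varphi(X^n),U^n)=X^n\}\to1
\]
when the pairs $(X_t,U_t)$ are i.i.d.\ with law $P_{XU}$. Take
\[
W_\bu=\sum_{\bx:\ \cD(\varphi(\bx),\bu)=\bx}\ \bigotimes_{t=1}^np_X(x_t)\rho_{x_t}.
\]
Then $0\le W_\bu\le\rho$, and the probability above equals $\sum_\bu\Tr\Lambda_\bu W_\bu$.

Alice sends $M=\varphi(X^n)$, and Charlie outputs $\cD(M,\bu_\ell)$. His probability of being correct is exactly the left-hand side of \eqref{eq:bob}. The right-hand side tends to $1-\eta$, because $c/N\to0$. As $\eta$ and $\delta$ are arbitrary, every pair in \eqref{eq:region} is achievable.
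\end{proof}

Theorem~\ref{thm:main} is now proved. The following example, which is not needed for that proof, shows why the convex hull appears in its last sentence.

\begin{proposition}\label{prop:five}
There is a source with $d_B=2$ and an achievable pair that does not satisfy \eqref{eq:region} for any POVM with at most four outcomes.
\end{proposition}

\begin{proof}
We measure information in nats. Let $a_1,\dots,a_4\in\mathbb R^3$ be the unit vectors of a regular tetrahedron, and let $S$ be the vector of Pauli matrices. Take $X$ uniform and $\rho_x=(I+a_x\cdot S)/2$, so that $\rho_B=I/2$. Every POVM can be written as $\Lambda_u=p_u(I+r_ue_u\cdot S)$, with $p_u=p_U(u)$, $0\le r_u\le1$, unit vectors $e_u$, and $\sum_up_ur_ue_u=0$. Put $\xi(y)=(1+y)\ln(1+y)$ and
\[
f(r)=\tfrac14\xi(-r)+\tfrac34\xi(r/3),\quad
g(r)=\tfrac12\xi(-r)+\tfrac12\xi(r).
\]
The function $g$ is strictly increasing on $[0,1]$, with $g(0)=0$. A direct calculation gives
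\begin{align*}
I(X;U)&=\sum_up_u\,\tfrac14\sum_x\xi(r_u\,a_x\cdot e_u),\\
I(U;B)_\sigma&=\sum_up_u\,g(r_u).
\end{align*}

We claim that, for $0<r\le1$ and every unit vector $e$,
\begin{equation}\label{eq:hermite}
\tfrac14\sum_x\xi(r\,a_x\cdot e)\le f(r),
\end{equation}
with equality exactly when $e$ is one of the $-a_x$. We use the interpolation method of \cite{SS}. Let $q$ be the quadratic that agrees with $\xi(ry)$ at $y=-1$ and is tangent to it at $y=1/3$. The third derivative of $\xi(ry)$ is negative on $(-1,1]$. By the Hermite remainder formula, $\xi(ry)-q(y)$ therefore has the sign of $-(y+1)(y-1/3)^2$ on $[-1,1]$. Since $\sum_xa_x\cdot e=0$ and $\sum_x(a_x\cdot e)^2=4/3$, the sum $\sum_xq(a_x\cdot e)$ does not depend on $e$. At $e=-a_1$ it equals $4f(r)$, which proves \eqref{eq:hermite}. Equality holds exactly when every $a_x\cdot e$ is $-1$ or $1/3$. As these numbers sum to zero, one of them must then be $-1$.

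The ratio $f(r)/g(r)$ tends to $1/3$ as $r\to0$, and equals $\log_2(4/3)>1/3$ at $r=1$. On $(0,1]$ it thus has a maximum $\kappa$ and a smallest maximiser $r_0>0$. Every POVM satisfies
\begin{equation}\label{eq:line}
I(X;U)\le\sum_up_uf(r_u)\le\kappa\,I(U;B)_\sigma .
\end{equation}
The five operators $I/2$ and $(I-r_0a_x\cdot S)/8$ form a POVM that attains equality, with $I(U;B)_\sigma=g(r_0)/2$.

Suppose that a POVM with at most four outcomes does as well in both rates. It must attain equality in \eqref{eq:line}, again with $I(U;B)_\sigma=g(r_0)/2>0$. So some outcome has $r_u>0$, and each such outcome has $r_u\ge r_0$ and $e_u\in\{-a_1,\dots,-a_4\}$. Any three of the $a_x$ are linearly independent, so $\sum_up_ur_ue_u=0$ forces all four directions to occur. This uses up the four outcomes. Hence $r_u\ge r_0$ for every $u$, and $I(U;B)_\sigma\ge g(r_0)$, a contradiction.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

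We have derived the rate region of the quantum helper problem without simulating the helper's measurement. The work done by measurement compression in \cite{HW} is done here by the induction \eqref{eq:step}, in which normalisation is automatic. The loss in Lemma~\ref{lem:key} depends only on $c/N$, and not on the dimension.

The lemma controls one linear score. That suffices for source coding, but we have not reproved the full trade-off between communication and common randomness in \cite{Winter}. It would be interesting to know whether the same induction can handle several helpers, or a decoder with quantum side information of its own. We also leave open whether $d_B^2+1$ outcomes can be necessary when $d_B>2$.

\begin{thebibliography}{99}

\bibitem{Shannon} C. E. Shannon, ``A mathematical theory of communication,'' Bell Syst. Tech. J., vol. 27, pp. 379--423, 623--656, 1948.

\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' IEEE Trans. Inf. Theory, vol. 19, no. 4, pp. 471--480, 1973.

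\bibitem{Wyner} A. D. Wyner, ``On source coding with side information at the decoder,'' IEEE Trans. Inf. Theory, vol. 21, no. 3, pp. 294--300, 1975.

\bibitem{AK} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' IEEE Trans. Inf. Theory, vol. 21, no. 6, pp. 629--637, 1975.

\bibitem{DW} I. Devetak and A. Winter, ``Classical data compression with quantum side information,'' Phys. Rev. A, vol. 68, 042301, 2003.

\bibitem{HW} M.-H. Hsieh and S. Watanabe, ``Source compression with a quantum helper,'' arXiv:1501.04366, 2015.

\bibitem{HW2} M.-H. Hsieh and S. Watanabe, ``Channel simulation and coded source compression,'' arXiv:1511.06071, 2015.

\bibitem{Winter} A. Winter, ```Extrinsic' and `intrinsic' data in quantum measurements: asymptotic convex decomposition of positive operator valued measures,'' Commun. Math. Phys., vol. 244, pp. 157--185, 2004.

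\bibitem{WHBH} M. M. Wilde, P. Hayden, F. Buscemi, and M.-H. Hsieh, ``The information-theoretic costs of simulating quantum measurements,'' J. Phys. A, vol. 45, 453001, 2012.

\bibitem{BRW} M. Berta, J. M. Renes, and M. M. Wilde, ``Identifying the information gain of a quantum measurement,'' arXiv:1301.1594, 2013.

\bibitem{AJW} A. Anshu, R. Jain, and N. A. Warsi, ``Convex-split and hypothesis testing approach to one-shot quantum measurement compression and randomness extraction,'' arXiv:1703.02342, 2017.

\bibitem{CG} H.-C. Cheng and L. Gao, ``Tight one-shot analysis for convex splitting with applications in quantum information theory,'' arXiv:2304.12055, 2023.

\bibitem{CPS} S. Chakraborty, A. Padakandla, and P. Sen, ``Centralised multi link measurement compression with side information,'' arXiv:2203.16157, 2022.

\bibitem{BP} I. Bernard and A. Padakandla, ``Distributed instrument simulation with quantum side information in the one-shot regime,'' arXiv:2109.12586.

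\bibitem{BC} S. M. Barnett and S. Croke, ``On the conditions for discrimination between quantum states with minimum error,'' J. Phys. A, vol. 42, 062001, 2009; arXiv:0810.1919.

\bibitem{Tyson} J. Tyson, ``Estimates of non-optimality of quantum measurements and a simple iterative method for computing optimal measurements,'' arXiv:0902.0395, 2009.

\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' IEEE Trans. Inf. Theory, vol. 56, no. 1, pp. 438--449, 2010.

\bibitem{CP} C. W. Combettes and S. Pokutta, ``Revisiting the approximate Carath\'eodory problem via the Frank--Wolfe algorithm,'' arXiv:1911.04415, 2019.

\bibitem{WM} A. Winter and S. Massar, ``Compression of quantum measurement operations,'' arXiv:quant-ph/0012128.

\bibitem{DHWW} N. Datta, M.-H. Hsieh, M. M. Wilde, and A. Winter, ``Quantum-to-classical rate distortion coding,'' J. Math. Phys., vol. 54, 042201, 2013.

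\bibitem{LR} E. H. Lieb and M. B. Ruskai, ``Proof of the strong subadditivity of quantum-mechanical entropy,'' J. Math. Phys., vol. 14, pp. 1938--1941, 1973.

\bibitem{Davies} E. B. Davies, ``Information and quantum measurement,'' IEEE Trans. Inf. Theory, vol. 24, no. 5, pp. 596--599, 1978.

\bibitem{SS} W. S{\l}omczy\'nski and A. Szymusiak, ``Highly symmetric POVMs and their informational power,'' Quantum Inf. Process., vol. 15, pp. 565--606, 2016.

\end{thebibliography}
\end{document}
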